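# Low-Rank and Sparse Structure Pursuit up to the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to separate a $\mu$-incoherent matrix of rank $r$ from arbitrary corruptions that affect at most a fraction $\alpha$ of each row and column. We show that efficient recovery is possible whenever $4\alpha\mu^2r<1$. The constant is exact: at $4\alpha\mu^2r=1$, two different decompositions can produce the same data. Our algorithm is an alternating minimization in which truncation is replaced by a quadratic shrinkage rule. Each iteration costs $O(rd_1d_2)$ operations, and the error decays at the linear rate $(1+\sqrt{4\alpha\mu^2r})/2$, whatever the condition number. We also compute a valid starting point throughout this range, using one semidefinite program on a submatrix whose side is logarithmic in the dimensions. Principal component pursuit provably cannot reach this threshold, for any choice of its parameter.

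## 1 Introduction

A parameter matrix often consists of a few shared factors together with isolated exceptions. This happens in multi-task learning, where individual tasks depart from a common subspace in a few features. It also happens in robust principal component analysis (RPCA), where some entries of a low-rank matrix are grossly corrupted. Both problems are covered by the model

$$Y=X(L^*+S^*),\tag{1.1}$$

where $X\in\mathbb R^{n\times d_1}$ is a known design, $L^*\in\mathbb R^{d_1\times d_2}$ has rank $r$, and $S^*$ is sparse. For $X=I$, the standard convex method is principal component pursuit (PCP) [3, 5]:

$$\min_L\ \|L\|_*+\lambda\|Y-L\|_{1,1}.\tag{1.2}$$

Gu, Wang and Liu [10] proposed to write $L=UV^\top$ and to minimize a squared loss over $U$, $V$ and $S$ in turn, truncating $S$ after each round. Their main theorem asserts linear convergence from a sufficiently good starting point, but does not construct one. It restricts the total number of nonzero entries of $S^*$ to a multiple of $\min(d_1,d_2)$. Both this multiple and the rate depend on the condition number.

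The strongest guarantees under incoherence alone allow a fraction $\alpha\le c/(\mu^2r)$ of every row and column to be corrupted [6, 12, 17]. This order is optimal. However, these results leave open whether an efficient algorithm can succeed whenever the parameters $(\alpha,\mu,r)$ force the decomposition to be unique.

In this paper we show that it can. The governing quantity is

$$\beta=4\alpha\mu^2r.$$

For every $\beta<1$, a modified alternating minimization converges linearly at a rate that depends only on $\beta$, and its starting point can be computed in polynomial time. At $\beta=1$ recovery is impossible in general, and PCP already fails on an instance with $\beta=0.95$.

### Notation and Organization of This Paper

We write $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{1,1}$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms, and $A^\dagger$ for the pseudoinverse. All projectors are orthogonal. The projectors onto the column and row spaces of $L^*$ are $P^*$ and $Q^*$. Its nonzero singular values are $\sigma_1\ge\dots\ge\sigma_r$, and $\Omega$ is the support of $S^*$. We set

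$$K=\mu^2r,\qquad \delta=1-\sqrt\beta,\qquad \rho=1-\delta/2 .$$

For $A\in\mathbb R^{d_1\times d_2}$, define

$$\|A\|_{\rm row}=\sqrt{2\alpha d_1}\,\max_i\|e_i^\top A\|_2,\qquad \|A\|_{\rm col}=\sqrt{2\alpha d_2}\,\max_j\|Ae_j\|_2,$$

and let $\|A\|_\diamond$ be the larger of the two. Running times count arithmetic operations.

Section 2 gives examples and discusses earlier work. Section 3 describes the algorithm, Section 4 states the guarantees, and Section 5 proves them. Section 6 concludes.

## 2 Examples and Related Work

### 2.1 Examples

**Example 2.1 (Multi-Task Learning).** The columns of $L^*+S^*$ are the coefficient vectors of $d_2$ regressions with a common design. Our sparsity assumption says that each task has few exceptional features, and each feature is exceptional in few tasks.

**Example 2.2 (Robust Principal Component Analysis).** Here $X=I$. An adversary who knows $L^*$ chooses the positions and values of the corruptions, subject to a budget for each row and column.

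### 2.2 Related Work

Deterministic recovery by convex programming was introduced by Chandrasekaran et al. [5] and sharpened by Hsu, Kakade and Zhang [12]. The simplified condition in [12] reads $\alpha\mu^2r\le1/15$ in our notation. Optimizing the free parameter in their general condition gives $\alpha\mu^2r<1/8$, the best earlier tolerance that we know. Their identifiability result concerns a fixed support and tangent space, whereas both are unknown here.

Among nonconvex methods, the alternating projections of Netrapalli et al. [17] tolerate $\alpha\le1/(512\mu^2r)$. Cherapanamjeri, Gupta and Jain [6] accelerate this approach by subsampling, under $\alpha\le c/(\mu^2r)$ for a small constant $c$. The factorized gradient methods of Yi et al. [21] and Tong, Ma and Chi [18] have cheap iterations, but their tolerances lose further factors of the rank and the condition number $\kappa$. More recently, Gong, Lai and Ma [8] studied optimality certificates for a factorized formulation. Lyu et al. [16] proved local linear convergence of an $\ell_0$ alternating scheme under a contraction hypothesis at the limit point.

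We use several ideas from earlier work:

- Geometrically decreasing thresholds, and the admission of singular values according to the current error scale, come from [6, 17]. The use of row and column $\ell_1$ norms follows [12].
- Bounding an influence function between two envelopes to obtain a sharp constant is Catoni's device for mean estimation [4].
- Our semidefinite program is a lifting in the style of Lovász and Schrijver [15]. Turning a uniqueness proof into such a program is standard in robust statistics [11, 13]. Other liftings for sparse plus low-rank decomposition appear in [7].
- Solving a submatrix and extending the solution is the basis of $\ell_1$ filtering [14], and is related to robust CUR decomposition [2].

The new ingredients are the shrinkage rule together with its contraction estimate (Lemmas 5.1 and 5.3), and a relaxation that is exact for all $\beta<1$ (Lemma 5.4).

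## 3 The Proposed Algorithm

The design will have full column rank. We therefore compute $Z=X^\dagger Y=L^*+S^*$ once, in $O(nd_1(d_1+d_2))$ operations, and omit this cost below.

For $h>0$, define

$$\psi_h(x)=\begin{cases}x-\dfrac{x|x|}{2h},&|x|\le h,\\[2mm] \dfrac h2\,\mathrm{sign}(x),&|x|>h,\end{cases}\tag{3.1}$$

and apply it entrywise to vectors and matrices. Let $\phi_h$ be the even convex function with $\phi_h(0)=0$ whose derivative is $\sqrt{2hs}-s$ for $0\le s\le h/2$ and $h/2$ for $s>h/2$. Its proximal map is $x\mapsto x-\psi_h(x)$. Thus the three updates in Algorithm 1 are exact block minimizations of

$$\tfrac12\|Z-UV^\top-S\|_F^2+\sum_{i,j}\phi_h(S_{ij}).$$

> **Algorithm 1: Alternating Minimization with Quadratic Shrinkage**
>
> Input: a rank-$r$ matrix $L^{(0)}$ and a scale $\Lambda_0>0$. Let $\overline V^{(0)}$ be an orthonormal basis of the row space of $L^{(0)}$. For $t=0,1,\dots$:
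>
> 1. Set $h_t=\rho^t\Lambda_0/(2\alpha\sqrt{d_1d_2})$.
> 2. Set $S^{(t)}=Z-L^{(t)}-\psi_{h_t}(Z-L^{(t)})$.
> 3. Set $U^{(t+1)}=(Z-S^{(t)})\overline V^{(t)}$, and orthonormalize it to get $\overline U^{(t+1)}$.
> 4. Set $V^{(t+1)}=(Z-S^{(t)})^\top\overline U^{(t+1)}$, and orthonormalize it to get $\overline V^{(t+1)}$.
> 5. Set $L^{(t+1)}=\overline U^{(t+1)}V^{(t+1)\top}$.

To compute a starting point, we assume known bounds $0<\underline\sigma\le\sigma_r$ and $\overline\sigma\ge\sigma_1$. They may be crude, since $\bar\kappa=\overline\sigma/\underline\sigma$ enters the cost only through its logarithm.

The initialization uses a relaxation that describes each row of the unknown matrix by its first two moments. Every polynomial $q$ of degree at most two on $\mathbb R^{d_2}$ has a unique representation $q(x)=(1,x)^\top H(1,x)$ with $H$ symmetric. For a symmetric matrix $A$ of order $d_2+1$, put $A[q]=\langle A,H\rangle$, and let $\widehat A$ be the lower right $d_2\times d_2$ block of $A$. If $A\succeq0$ and $q\ge0$ everywhere, then $A[q]\ge0$.

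The program $\mathrm{SDP}(Z,\alpha,K,\xi)$ asks for symmetric matrices $A_i$ and $A_{ij}$ of order $d_2+1$ that satisfy the following for all $i\le d_1$ and $j\le d_2$, where $G=\sum_i\widehat A_i$:

$$A_i[1]=1,\qquad \operatorname{tr}A_i\le2d_2+2,\qquad 0\preceq A_{ij}\preceq A_i,\tag{3.2}$$

$$(A_i-A_{ij})[(x_j-Z_{ij})^2]\le\xi,\qquad \sum_jA_{ij}\preceq\alpha d_2A_i+\xi I,\tag{3.3}$$

$$\widehat A_i\preceq\frac K{d_1}G+\xi I,\qquad \sum_i\widehat A_{ij}\preceq\alpha KG+\xi I.\tag{3.4}$$

Its output is the matrix with entries $A_i[x_j]$. One should think of $A_i$ as the moments of row $i$, and of $A_{ij}$ as the part of those moments on which entry $j$ is declared corrupted.

We solve this program only on a submatrix. Given a failure probability $p\in(0,1)$, set

$$m=\left\lceil\frac{200K}{\delta^2}\log\frac{2(d_1+d_2)}p\right\rceil,\quad \alpha'=\alpha+\frac{\delta}{16K},\quad K'=\frac K{1-\delta/4},\quad N=\frac{100d_1d_2m\bar\kappa}{\delta}.\tag{3.5}$$

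> **Algorithm 2: Initialization for $\beta<1$**
>
> 1. Work with a copy of $Z$ that is divided by $\overline\sigma$ and clipped entrywise to $[-1,1]$.
> 2. Draw a list $\mathcal I$ of $m$ rows and a list $\mathcal J$ of $m$ columns, uniformly with replacement.
> 3. Solve $\mathrm{SDP}(Z_{\mathcal I\mathcal J},\alpha',K',N^{-13})$. Let $W$ be a best rank-$r$ approximation of its output, with column and row projectors $\widetilde P$ and $\widetilde Q$.
> 4. For each row $z$ of $Z_{:\mathcal J}$, start from $x^{(0)}=0$ and iterate
> $$x^{(s+1)}=\widetilde Q\big(x^{(s)}+\psi_{g_s}(z-x^{(s)})\big),\qquad g_s=0.8^s/\sqrt{2\alpha'} .$$
> Keep $x^{(s)}$ for the first $s$ with $0.8^s<20N^{-4}$. These vectors form the rows of $C\in\mathbb R^{d_1\times m}$.
> 5. Treat the columns of $Z_{\mathcal I:}$ in the same way, using $\widetilde P$, to obtain $R\in\mathbb R^{m\times d_2}$.
> 6. Return $L^{(0)}=\overline\sigma\,CW^\dagger R$ in factored form, and $\Lambda_0=\delta\underline\sigma/20$.

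Further below the threshold, no semidefinite program is needed.

> **Algorithm 3: Initialization for $\beta<1/9$**
>
> Start from $L=0$ and $\Lambda=\overline\sigma$, and repeat:
>
> 1. Set $M=L+\psi_h(Z-L)$, where $h=\Lambda/(2\alpha\sqrt{d_1d_2})$.
> 2. Replace $L$ by the part of the singular value decomposition (SVD) of $M$ with singular values above $2\Lambda$.
> 3. If $\Lambda\le\delta\underline\sigma/20$, return $(L,\Lambda)$. Otherwise multiply $\Lambda$ by $3\sqrt\beta$.

**Table 1: Guarantees for arbitrary corruptions. Initialization costs are not included.**

| Method | Corruptions tolerated | Work per iteration |
|---|---|---|
| Alternating minimization [10] | a multiple of $\min(d_1,d_2)$ in total | $O(rd_1d_2)$ |
| Scaled gradient descent [18] | $\alpha\lesssim1/(\mu^2r^{3/2}\kappa)$ | $O(rd_1d_2)$ |
| Alternating projections [17] | $\alpha\le1/(512\mu^2r)$ | truncated SVD |
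| PCP [12] | $\alpha<1/(8\mu^2r)$ | SVD |
| This paper | $\alpha<1/(4\mu^2r)$, which is sharp | $O(rd_1d_2)$ |

## 4 Main Theory

The first assumption is incoherence, normalized as in [10].

**Assumption 4.1.** The matrix $L^*$ has rank $r\ge1$, and

$$\max_i\|P^*e_i\|_2\le\mu\sqrt{r/d_1},\qquad\max_j\|Q^*e_j\|_2\le\mu\sqrt{r/d_2}.$$

The second assumption is implied by the restricted isometry property in [10], applied to rank-one matrices.

**Assumption 4.2.** The design $X$ has full column rank.

**Condition 4.3.** The matrix $S^*$ has at most $\alpha d_2$ nonzero entries in each row and at most $\alpha d_1$ in each column, where $\alpha>0$.

**Theorem 4.4.** Suppose Assumptions 4.1 and 4.2 and Condition 4.3 hold, with $\beta=4\alpha\mu^2r<1$.

(i) Suppose $L^{(0)}$ has rank $r$ and

$$\|L^{(0)}-L^*\|_\diamond\le\Lambda_0,\qquad\|L^{(0)}-L^*\|_2\le3\Lambda_0,\qquad0<\Lambda_0\le\delta\sigma_r/20.\tag{4.1}$$

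Then, with $\rho=(1+\sqrt\beta)/2$, the iterates of Algorithm 1 satisfy, for all $t\ge0$,

$$\|L^{(t)}-L^*\|_\diamond\le\rho^t\Lambda_0,\qquad\|L^{(t)}-L^*\|_2\le3\rho^t\Lambda_0,\qquad\|S^{(t)}-S^*\|_2\le\rho^t\Lambda_0.$$

(ii) With probability at least $1-p$ over its own sampling, Algorithm 2 returns such a starting point. Its cost is

$$T_{\rm init}=\mathrm{poly}(m,\log N)+O\big((d_1+d_2)mr\log N\big).$$

Such a starting point can also be computed deterministically, in time polynomial in $d_1$, $d_2$ and $\log(K\bar\kappa/\delta)$.

(iii) If $\beta<1/9$, Algorithm 3 returns such a starting point. It uses at most $2+\log(30\bar\kappa)/\log(1/(3\sqrt\beta))$ truncated SVDs, each of rank at most $r$.

The next theorem shows that the condition $\beta<1$ cannot be weakened, and that PCP needs a stronger one.

**Theorem 4.5.** Let $X=I$. In (i) and (ii), let $r\ge1$ and $\mu\ge1$ be such that $d_1/K$ and $d_2/K$ are multiples of four, and let $\alpha=1/(4\mu^2r)$.

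(i) Two pairs satisfying Assumption 4.1 and Condition 4.3 have the same sum. Their low-rank parts have the same singular values, have condition number one, and are at spectral distance $\sigma_r$.

(ii) If $\mu$ is replaced by any larger number in Assumption 4.1, there are distinct such pairs with the same sum whose distance is an arbitrarily small multiple of $\sigma_r$.

(iii) There is an instance with $\mu=r=1$ and $\beta=0.95$ for which $L^*$ does not minimize (1.2) for any $\lambda\ge0$.

**Remark 4.6.** For every $\beta<1$, both components are recovered to spectral error $\varepsilon\sigma_r$ in

$$T_{\rm init}+O\big(\delta^{-1}rd_1d_2\log(2/\varepsilon)\big)$$

operations. For fixed $\mu$, $r$, $\delta$, $p$ and $\bar\kappa$, the first term is nearly linear in $d_1+d_2$, so the second dominates. Theorem 4.5(ii) shows that for $\beta>1$ even a very accurate starting point does not determine the answer.

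**Remark 4.7.** Theorem 4.4 allows almost $d_1d_2/(4\mu^2r)$ corruptions, compared with a multiple of $\min(d_1,d_2)$ in [10]. The two sparsity assumptions are not nested, because a bound on the total lets the corruptions concentrate in one row. Some limit per row is unavoidable, however. Negating one nonzero row of the matrix $L_1$ in the proof of Theorem 4.5 changes only $d_2/K$ entries and preserves rank and incoherence.

## 5 Proof of the Main Theory

The contraction comes from passing between two kinds of norms. Shrinkage turns an $\ell_2$ bound on the rows and columns of the low-rank error into an $\ell_1$ bound on those of the sparse error. Projection onto incoherent subspaces turns the $\ell_1$ bound back into an $\ell_2$ bound. To first order, the round trip multiplies the bound by $\sqrt\beta$.

For a projector $P$ on $\mathbb R^d$, let $c(P)=\sqrt{2\alpha d}\,\max_i\|Pe_i\|_2$. Put $b=\sqrt{\beta/2}$. Assumption 4.1 says that $c(P^*),c(Q^*)\le b$. For all projectors $P,Q$ and all $A\in\mathbb R^{d_1\times d_2}$,

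$$\|PA\|_{\rm row}\le c(P)\|A\|_2,\qquad\|AQ\|_{\rm col}\le c(Q)\|A\|_2.\tag{5.1}$$

We also use a standard perturbation bound. If $A$ and $B$ both have rank $r$, their row projectors satisfy

$$\|Q_A-Q_B\|_2=\|Q_A(I-Q_B)\|_2=\|A^\dagger(A-B)(I-Q_B)\|_2\le\frac{\|A-B\|_2}{\sigma_r(A)}.\tag{5.2}$$

The first lemma is the reason for the choice (3.1).

**Lemma 5.1 (Shrinkage).** (a) If $\|x\|_2^2\le2kh^2$ and the vector $s$ has at most $k$ nonzero entries, then $\|\psi_h(x+s)-x\|_1\le2kh$.

(b) Suppose $\|L^*-L\|_\diamond\le\Lambda$, and let $h=\Lambda/(2\alpha\sqrt{d_1d_2})$. Write $M=L+\psi_h(Z-L)=L^*+D$. Then, for all projectors $P,Q$,

$$\|D\|_2\le\Lambda,\qquad\|DQ\|_{\rm row}\le c(Q)\Lambda,\qquad\|PD\|_{\rm col}\le c(P)\Lambda.\tag{5.3}$$

*Proof.* (a) We use the inequality $|y|\le h/2+y^2/(2h)$. Together with (3.1), it gives $|\psi_h(y)-y|\le y^2/(2h)$ for every real $y$. For all real $y$ and $y'$, it also gives

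$$|\psi_h(y')-y|\le h/2+|y|\le h+y^2/(2h).$$

Apply the first bound off the support of $s$ and the second on it. The sum is at most $\|x\|_2^2/(2h)+kh\le2kh$.

(b) With $E=L^*-L$, we have $D=\psi_h(E+S^*)-E$. The squared row norms of $E$ are at most $2\alpha d_2h^2$, and its squared column norms are at most $2\alpha d_1h^2$. By (a), the rows and columns of $D$ have $\ell_1$ norms at most $2\alpha d_2h$ and $2\alpha d_1h$, respectively. The spectral norm is at most the geometric mean of these two bounds, which is $\Lambda$.

Moreover, $\|e_i^\top DQ\|_2\le2\alpha d_2h\max_j\|Qe_j\|_2$. This is the second claim in (5.3), and the third is symmetric. ∎

The second lemma controls the incoherence of the iterates.

**Lemma 5.2 (Incoherence).** Let $A\ne0$ have column projector $P$, row projector $Q$, and smallest nonzero singular value $\sigma$. Then

$$c(P)\le b+\frac{\|(I-P^*)A\|_{\rm row}}\sigma,\qquad c(Q)\le b+\frac{\|A(I-Q^*)\|_{\rm col}}\sigma.$$

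*Proof.* Take norms in $Qe_j=QQ^*e_j+A^\dagger A(I-Q^*)e_j$ to get the second bound. The first follows by transposition. ∎

We can now analyze one iteration of Algorithm 1.

**Lemma 5.3 (Contraction).** Let $L$ have rank $r$ and row projector $Q$. Suppose $E=L^*-L$ satisfies $\|E\|_\diamond\le\Lambda$ and $\|E\|_2\le3\Lambda$, where $\Lambda\le\delta\sigma_r/20$. Let $M$ be as in Lemma 5.1, and let $P$ be the column projector of $MQ$. Then $PM$ has rank $r$, and $E'=L^*-PM$ satisfies

$$\|E'\|_\diamond\le\rho\Lambda,\qquad\|E'\|_2\le3\rho\Lambda.$$

*Proof.* Put $\eta=\delta/20\le1/20$, and recall that $b<1/\sqrt2$.

*Step 1: incoherence of $Q$ and $P$.* We have $\sigma_r(L)\ge(1-3\eta)\sigma_r$ and $L(I-Q^*)=-E+EQ^*$. Lemma 5.2 and (5.1) give

$$c(Q)\le b+\frac{(1+3b)\eta}{1-3\eta}\le b+4\eta.$$

The matrix $L^*-MQ=E(I-Q)-DQ$ has spectral norm at most $4\Lambda$. Hence $MQ$ has rank $r$ and $\sigma_r(MQ)\ge(1-4\eta)\sigma_r$. Since $PMQ=MQ$, the matrix $PM$ also has rank $r$. Using $(I-P^*)MQ=DQ-P^*DQ$ and (5.3) in Lemma 5.2, we obtain

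$$c(P)\le b+\frac{(c(Q)+b)\eta}{1-4\eta}\le b+4\eta.$$

*Step 2: rows.* By (5.2), $\|Q-Q^*\|_2\le3\eta$. Every vector $x$ therefore satisfies

$$\|Qx\|_2^2+\|(I-Q^*)x\|_2^2=\|x\|_2^2+x^\top(Q-Q^*)x\ge(1-3\eta)\|x\|_2^2.\tag{5.4}$$

We have the exact identities $E'Q=-DQ$ and $E'(I-Q^*)=-PD(I-Q^*)$. Apply (5.4) to each row of $E'$, and then use (5.1) and (5.3):

$$\|E'\|_{\rm row}^2\le\frac{c(Q)^2+c(P)^2}{1-3\eta}\,\Lambda^2.$$

*Step 3: columns.* Write $E'=F-PD$ with $F=(I-P)L^*$. The two terms have orthogonal column spaces. We have $F=FQ^*$ and $FQ=-(I-P)DQ$. Applying (5.4) to $x=F^\top y$ for unit vectors $y$ gives $\|F\|_2^2\le\Lambda^2/(1-3\eta)$. Consequently,

$$\|E'\|_{\rm col}^2\le\Big(\frac{b^2}{1-3\eta}+c(P)^2\Big)\Lambda^2,\qquad\|E'\|_2^2\le\Big(\frac1{1-3\eta}+1\Big)\Lambda^2.$$

The last bound gives $\|E'\|_2\le1.5\Lambda\le3\rho\Lambda$. The row and column bounds give

$$\frac{\|E'\|_\diamond}\Lambda\le\frac{\sqrt2(b+4\eta)}{\sqrt{1-3\eta}}\le(\sqrt\beta+6\eta)(1+2\eta)\le\sqrt\beta+10\eta=\rho.\qquad∎$$

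We turn to the initialization. The next lemma shows that the relaxation is exact in the limit $\xi\to0$. In particular, the decomposition is unique when $\beta<1$.

**Lemma 5.4 (Relaxation).** Suppose Assumption 4.1 and Condition 4.3 hold with $\beta<1$, and all entries of $L^*$ and $Z$ lie in $[-1,1]$. For $0<\xi\le1$, a feasible point of $\mathrm{SDP}(Z,\alpha,K,\xi)$ can be found in time $\mathrm{poly}(d_1,d_2,\log(K/\xi))$. The output $L$ of every feasible point satisfies

$$\|L-L^*\|_F^2\le\frac{9Kd_1d_2\,\xi}{1-\beta}.$$

*Proof.* *Error bound.* Let $\ell_i$ be the $i$th row of $L^*$, viewed as a vector, and put

$$\mathcal E=\sum_iA_i\big[\|x-\ell_i\|_2^2\big].$$

Since $A_i\succeq0$ and $A_i[1]=1$, the Cauchy–Schwarz inequality gives $\|L-L^*\|_F^2\le\mathcal E$.

We combine the declared corruptions with the true ones. Set $B_{ij}=A_i$ for $(i,j)\in\Omega$, and $B_{ij}=A_{ij}$ otherwise. Off $\Omega$ we have $Z_{ij}=L^*_{ij}$, so (3.3) implies, for all $i,j$,

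$$A_i[(x_j-L^*_{ij})^2]\le B_{ij}[(x_j-L^*_{ij})^2]+\xi.\tag{5.5}$$

Condition 4.3, together with (3.3) and (3.4), gives

$$\sum_jB_{ij}\preceq2\alpha d_2A_i+\xi I,\qquad\sum_i\widehat B_{ij}\preceq2\alpha KG+2d_1\xi I.\tag{5.6}$$

Let $f_i(x)=\|Q^*(x-\ell_i)\|_2^2$ and $w_j=(I-Q^*)e_j$. Since $w_j^\top\ell_i=0$, we have $x_j-L^*_{ij}=e_j^\top Q^*(x-\ell_i)+w_j^\top x$. By incoherence,

$$(x_j-L^*_{ij})^2\le\frac{2K}{d_2}f_i(x)+2(w_j^\top x)^2.\tag{5.7}$$

Also $\|x-\ell_i\|_2^2=f_i(x)+\sum_j(w_j^\top x)^2$, so

$$\mathcal E=\sum_iA_i[f_i]+\sum_jw_j^\top Gw_j.$$

Insert (5.7) into (5.5), sum over $i$ and $j$, and use (5.6). The identity matrix satisfies $I[f_i]=\operatorname{tr}Q^*+\|\ell_i\|_2^2\le2d_2$. We obtain

$$\begin{aligned}\mathcal E&\le4\alpha K\sum_iA_i[f_i]+4\alpha K\sum_jw_j^\top Gw_j+(d_1d_2+4Kd_1+4d_1d_2)\xi\\&\le\beta\mathcal E+9Kd_1d_2\xi.\end{aligned}$$

This proves the error bound.

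*Solvability.* Let $\zeta=\xi/(10d_1d_2^2)$, and take

$$A_i=(1,\ell_i)(1,\ell_i)^\top+\zeta\operatorname{diag}(0,I),\qquad A_{ij}=\begin{cases}(1-\zeta)A_i,&(i,j)\in\Omega,\\ \zeta A_i,&(i,j)\notin\Omega.\end{cases}$$

Then $\operatorname{tr}A_i\le2d_2+1$ and $A_i\succeq\zeta I/(2d_2+1)$. So the inequalities in (3.2) hold with margin at least $\zeta^2/(2d_2+1)$.

For every $v$, we have $\ell_i^\top v=(P^*e_i)^\top L^*v$. Hence $\ell_i\ell_i^\top\preceq(K/d_1)L^{*\top}L^*\preceq(K/d_1)G$. It follows that the four inequalities in (3.3) and (3.4) hold with $\xi$ replaced by $5\zeta$, $3d_2^2\zeta$, $\zeta$ and $3d_1d_2\zeta$, respectively. Each of these numbers is at most $\xi/2$.

Thus, within the affine space $\{A_i[1]=1\text{ for all }i\}$, the feasible set contains a ball whose radius is inverse polynomial in $Kd_1d_2/\xi$. By (3.2), it lies in a ball of radius $\mathrm{poly}(d_1,d_2)$. The ellipsoid method finds a point of such a semidefinite feasible set in time polynomial in the size of the program and the logarithms of these radii [9]. ∎

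The next lemma transfers the assumptions to the sampled submatrix.

**Lemma 5.5 (Sampling).** With probability at least $1-p$, the following hold, where repeated indices are counted with multiplicity.

(a) Every row of $S^*_{:\mathcal J}$ and every column of $S^*_{\mathcal I:}$ has at most $\alpha'm$ nonzero entries.

(b) The matrix $W^*=L^*_{\mathcal I\mathcal J}$ has rank $r$, and $\sigma_r(W^*)\ge3m\sigma_r/(4\sqrt{d_1d_2})$. Its row and column projectors have diagonal entries at most $K'/m$.

Moreover, $\beta'=4\alpha'K'\le1-\delta/2$.

*Proof.* Put $\epsilon=\delta/4$. Each count in (a) is binomial with mean at most $\alpha m\le m/(4K)$. By Bernstein's inequality [1], it exceeds $\alpha'm=\alpha m+\epsilon m/(4K)$ with probability at most $\exp(-\epsilon^2m/(11K))$.

Let $L^*=U^*\Sigma^*V^{*\top}$ be a compact SVD, and let $u_i$ be the rows of $U^*$. For uniform $i$, the matrix $d_1u_iu_i^\top$ is positive semidefinite, has mean $I_r$, and has norm at most $K$. The matrix Chernoff bound [19] says that an average of $m$ independent such matrices has an eigenvalue below $1-\epsilon$ with probability at most $r\exp(-\epsilon^2m/(2K))$. The same applies to $V^*$.

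By (3.5) and a union bound, with probability at least $1-p$ we have (a) and

$$U_{\mathcal I}^{*\top}U^*_{\mathcal I}\succeq\frac{(1-\epsilon)m}{d_1}I,\qquad V_{\mathcal J}^{*\top}V^*_{\mathcal J}\succeq\frac{(1-\epsilon)m}{d_2}I.$$

Since $W^*=U^*_{\mathcal I}\Sigma^*V_{\mathcal J}^{*\top}$, the rank and singular value claims follow. A diagonal entry of its column projector equals $u_i^\top(U_{\mathcal I}^{*\top}U^*_{\mathcal I})^{-1}u_i\le K'/m$, and the row projector is symmetric.

Finally, $1-\beta\ge\delta$, so $1-\beta'=(1-\beta-2\epsilon)/(1-\epsilon)\ge\delta/2$. ∎

The last lemma analyzes Algorithm 3. It does not require $\Lambda$ to be small.

**Lemma 5.6 (Spectral Truncation).** Let $M=L^*+D$ be as in Lemma 5.1(b), and let $L'$ be the part of its SVD with singular values above $2\Lambda$. Then

$$\operatorname{rank}L'\le r,\qquad\|L^*-L'\|_2\le3\Lambda,\qquad\|L^*-L'\|_\diamond\le3\sqrt\beta\,\Lambda.$$

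*Proof.* The first two claims follow from $\sigma_{r+1}(M)\le\|D\|_2\le\Lambda$ and $\|M-L'\|_2\le2\Lambda$.

Let $P$ and $Q$ be the column and row projectors of $L'$, so that $L'=PM=MQ$. Then $(I-P^*)L'=(I-P^*)DQ$ and $L'(I-Q^*)=PD(I-Q^*)$. If $L'\ne0$, Lemma 5.2 gives

$$c(P)\le b+\tfrac12(c(Q)+b),\qquad c(Q)\le b+\tfrac12(c(P)+b).$$

Hence $c(P),c(Q)\le3b$. This is also true if $L'=0$.

Now write $L^*-L'=P^*L^*(I-Q)-DQ$. The two terms have orthogonal row spaces, and $\|L^*(I-Q)\|_2\le\|M(I-Q)\|_2+\|D\|_2\le3\Lambda$. Therefore

$$\|L^*-L'\|_{\rm row}^2\le9b^2\Lambda^2+9b^2\Lambda^2=9\beta\Lambda^2.$$

The column bound is symmetric. ∎

***Proof of Theorem 4.4.*** (i) In iteration $t$, the matrix $Z-S^{(t)}$ is the matrix $M$ of Lemma 5.1 with $L=L^{(t)}$ and $\Lambda=\rho^t\Lambda_0$. In the notation of Lemma 5.3, $L^{(t+1)}=PM$. The bounds on $L^{(t)}$ follow by induction. Since $S^{(t)}-S^*=-D$, the bound on $S^{(t)}$ follows from (5.3).

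(ii) Rescale so that $\overline\sigma=1$. Then $|L^*_{ij}|\le1$ and $\sigma_r\ge1/\bar\kappa$. Clipping leaves uncorrupted entries unchanged, so Condition 4.3 still holds. We work on the event of Lemma 5.5.

*The submatrix.* Lemma 5.4 applies to $Z_{\mathcal I\mathcal J}$ with parameters $\alpha'$ and $K'$. Since $K'\le m$, the squared Frobenius error of its output is at most $18m^3N^{-13}/\delta\le N^{-10}$. Hence $\|W-W^*\|_2\le2N^{-5}$.

Lemma 5.5 gives $\sigma_r(W^*)\ge2/N$, so $W$ has rank $r$ and $\sigma_r(W)\ge1/N$. By (5.2), $\widetilde P$ and $\widetilde Q$ are within $\gamma=N^{-4}$ of the corresponding projectors of $W^*$.

*The extension.* Fix a row $z$ of $Z_{:\mathcal J}$, and let $x^*$ be the corresponding row of $C^*=L^*_{:\mathcal J}$. It lies in the row space of $W^*$, because both $C^*$ and its submatrix $W^*$ have rank $r$. We claim that

$$\|x^{(s)}-x^*\|_2\le a_s:=0.8^s\sqrt m$$

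up to and including the stopping index. This holds at $s=0$.

Suppose it holds at $s$. Lemma 5.1(a), with $k=\alpha'm$ and $h=g_s$, gives

$$x^{(s)}+\psi_{g_s}(z-x^{(s)})=x^*+u,\qquad\|u\|_1\le\sqrt{2\alpha'm}\,a_s.$$

Since $\|\widetilde Qe_j\|_2\le\sqrt{K'/m}+\gamma$ for all $j$, it follows that

$$\|x^{(s+1)}-x^*\|_2\le\gamma\sqrt m+\big(\sqrt{\beta'/2}+\gamma\sqrt m\big)a_s\le\gamma\sqrt m+0.75\,a_s.$$

The right side is at most $a_{s+1}$ whenever $0.8^s\ge20\gamma$. This proves the claim.

At the stopping index each row has error at most $20\gamma\sqrt m$. Thus $\|C-C^*\|_2\le20\gamma\sqrt{md_1}\le N^{-3}$. In the same way, $\|R-R^*\|_2\le N^{-3}$ for $R^*=L^*_{\mathcal I:}$.

*The assembled matrix.* As $U^*_{\mathcal I}$ and $V^*_{\mathcal J}$ have full column rank, $L^*=C^*W^{*\dagger}R^*$. Therefore

$$L^{(0)}-L^*=(C-C^*)W^\dagger R+C^*(W^\dagger-W^{*\dagger})R+C^*W^{*\dagger}(R-R^*).$$

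Wedin's inequality for matrices of equal rank [20] gives

$$\|W^\dagger-W^{*\dagger}\|_2\le2\|W^\dagger\|_2\|W^{*\dagger}\|_2\|W-W^*\|_2\le2N^{-3}.$$

We also have $\|C^*\|_2\le N/2$ and $\|R\|_2\le N$. Each of the three terms above thus has norm at most $1/N$.

Since $\|A\|_\diamond\le\sqrt{d_1d_2}\,\|A\|_2$, both errors in (4.1) are at most $3\sqrt{d_1d_2}/N\le\delta/(20\bar\kappa)=\Lambda_0$. The matrix $L^{(0)}$ has rank at most $r$ and is closer than $\sigma_r$ to $L^*$, so its rank is exactly $r$.

*The cost.* Step 3 takes $\mathrm{poly}(m,\log N)$ operations by Lemma 5.4. Each of the $d_1+d_2$ extensions takes $O(\log N)$ iterations of cost $O(mr)$.

For the deterministic claim, apply Lemma 5.4 to the whole clipped matrix. Choose $\xi$ so that the Frobenius error is at most $\Lambda_0/(2\sqrt{d_1d_2})$. A best rank-$r$ approximation of the output then satisfies (4.1).

(iii) Initially $\|L^*-0\|_\diamond\le b\sigma_1\le\overline\sigma$ by (5.1). Lemma 5.6 shows by induction that $\|L^*-L\|_\diamond\le\Lambda$ at the start of every pass. In the last pass it gives (4.1) and rank at most $r$. The rank is exactly $r$ because $3\Lambda<\sigma_r$. The number of passes follows from the stopping rule and $\delta>2/3$. ∎

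***Proof of Theorem 4.5.*** Let $n_1=d_1/K$ and $n_2=d_2/K$. Let $L_1$ have $r$ diagonal blocks of ones, each of size $n_1\times n_2$, and zeros elsewhere. For $\tau\ne0$, obtain $L_\tau$ by replacing the first block with the rank-one block

$$\begin{pmatrix}\tau&1\\1&1/\tau\end{pmatrix}\otimes\mathbf 1_{n_1/2}\mathbf 1_{n_2/2}^\top.$$

Then $L_\tau$ has rank $r$ and satisfies Assumption 4.1 with $\mu^2$ replaced by $2\mu^2\max(1,\tau^2)/(1+\tau^2)$.

Divide the first block into a $4\times4$ grid of equal cells. Let $Y$ agree with $L_\tau$ on the four diagonal cells, and with $L_1$ everywhere else. Then $Y-L_1$ is supported on the diagonal cells, and $Y-L_\tau$ is supported on cells $(1,2)$, $(2,1)$, $(3,4)$ and $(4,3)$. Both differences satisfy Condition 4.3 with $\alpha=1/(4K)$.

For $\tau=-1$, all nonzero singular values of $L_1$ and $L_\tau$ equal $\sqrt{n_1n_2}$, as does $\|L_1-L_\tau\|_2$. This proves (i). Letting $\tau\to1$ with $\tau\ne1$ proves (ii).

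For (iii), let $L^*$ be the $80\times80$ matrix of ones. Inside each of its four diagonal $20\times20$ blocks, choose a principal $19\times19$ block. Let $S^*$ equal $+1$ on the first chosen block, $-1$ on the other three, and $0$ elsewhere. Then $\alpha=19/80$ and $\beta=0.95$.

With $P^*=\mathbf 1\mathbf 1^\top/80$, the directional derivative of (1.2) at $L^*$ along $E$ is

$$\langle P^*,E\rangle+\|(I-P^*)E(I-P^*)\|_*+\lambda\Big(\sum_{(i,j)\notin\Omega}|E_{ij}|-\langle\mathrm{sign}(S^*),E\rangle\Big).$$

For $E_{ij}=\mathbb I(i\le20)-\mathbb I(j>20)$, the middle term vanishes and the derivative is $-40+1112\lambda$. For $E$ equal to $-1$ on the second chosen block and zero elsewhere, the derivative is $19-361/40-361\lambda$.

At a minimizer both derivatives would be nonnegative. The first requires $\lambda>0.035$ and the second requires $\lambda<0.028$, which is impossible. ∎

## 6 Conclusions

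Under incoherence and a corruption budget for each row and column, uniqueness and polynomial-time recovery have the same worst-case threshold, $\alpha\mu^2r=1/4$. Throughout the range below it, alternating minimization with quadratic shrinkage converges linearly from a computable starting point, at a rate free of the condition number. Our initialization uses semidefinite programming when $\beta\ge1/9$. Whether an iteration as simple as Algorithm 3 can cover this remaining range is open.
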